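# Hardness of parallel random walks on matchings and of parallel Ising sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the random walk of the standard Markov chain on the matchings of a simple graph, run from a given matching for a given number of steps, cannot be sampled in RNC, even approximately, unless the comparator circuit class CC is contained in RNC. If parallel edges are allowed, the problem is P-hard. Earlier P-completeness results for this chain needed an adversary to choose the moves. We also show that, for a standard rapidly mixing family, the stationary distribution itself is hard. For any fixed $\gamma>0$, Ising models on $n$ spins with external fields and interaction matrix $0\preceq J\preceq(1-n^{-\gamma})I$ have no RNC generator, unless every problem in P can be solved in randomized polylogarithmic time with quasi-polynomially many processors.

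## 1 Introduction

In a *generation problem* we must output a random element of a large set, with a distribution close to a prescribed one. The usual solution runs a rapidly mixing Markov chain for polynomially many steps. Sometimes those steps can be taken all at once. For instance, the end point of a walk on the hypercube is the sum modulo two of its moves. One would like to know whether rapid mixing leads to a fast parallel generator in less trivial cases.

Mulmuley, Vazirani and Vazirani [MVV87] asked for an RNC generator of perfect matchings. Teng [Ten95] conjectured that none exists, and proved that following a prescribed sequence of moves in the chain of Jerrum and Sinclair [JS89] is P-complete. Díaz, Serna and Spirakis [DSS96] proved the same for the chain $\mathcal M$ on all the matchings of a graph, and proposed to replace the chain by a genetic system. They also pointed out the limit of such results: the moves are chosen by the reduction, so nothing follows about a walk whose moves are random. The same limit applies to related results on growth processes [MM00]. Two questions remain. Is the *random* walk hard to simulate? And can a natural rapidly mixing family be hard for *every* parallel generator?

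Later work has mostly given algorithms. Miao and Yin [MY26] generate matchings of simple graphs in depth $\tilde O(\sqrt n)$ by running the chain in parallel, and in polylogarithmic depth when the degrees are polylogarithmic. Chen, Liu, Yin and Zhang [CLYZ25] give an RNC generator for Ising models whose interaction norm is a constant below the rapid mixing threshold $1$. Lower bounds are known in oracle models, see for example [AGR24].

We answer both questions affirmatively, under complexity assumptions. Sampling the state of $\mathcal M$ after $t$ random steps from a given start is CC-hard on simple graphs, already when $t$ is smaller than the number of edges. So an RNC simulation for all degrees and starting states would put stable marriage in RNC. On multigraphs the problem is P-hard. Both reductions use logarithmic space. They concern the walk before it has mixed, and they do not exclude an RNC generator of matchings.

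For the second question, artificial examples are easy to make, say with exponentially large weights that force the gates of a circuit to be evaluated in order. We prove hardness inside the usual high-temperature class of Ising models. With external fields and interaction norm at most $1-n^{-\gamma}$, both generation and approximate counting are P-hard under quasi-polynomial reductions, although the single-spin chain mixes in $O(n^{1+\gamma}\log n)$ steps. Thus, unless P has randomized polylogarithmic-time algorithms with quasi-polynomially many processors, the parallel generator of [CLYZ25] cannot be extended to the threshold, whereas the sequential one can [CCYZ25].

Several tools come from earlier work. We use a fluid approximation in the manner of Kurtz [Kur70], and subtraction by annihilation as in chemical reaction networks [CDS14]. The use of low-degree extensions to make a long computation robust comes from refereed games and no-signaling proofs [FK97, KRR14], and was applied to linear programming in [KRR16]. Blocks of mean-field spins appear in the NP-hardness proofs above the threshold [GKK24], and uncomputation is due to Bennett [Ben73].

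Section 2 defines the chains and the problems. Section 3 treats simple graphs and Section 4 multigraphs. Section 5 proves the hardness of generation and its consequence for genetic systems. Section 6 lists open problems. Sections 3, 4 and 5 are independent, and each has its own notation.

## 2 The Markov chains and the walk problem

Let $G$ be a graph with $\mu$ edges. In a multigraph, parallel edges are listed and counted separately. A vertex is *free* if the current matching does not cover it. The chain $\mathcal M$ of [DSS96] moves as follows.

**Transitions of $\mathcal M$ from a matching $m$:**

(0) Choose one of the $\mu$ edges uniformly, and call it $e$.

(1) If $e\in m$, remove it.

(2) If both ends of $e$ are free in $m$, insert it.

(3) In any other case keep $m$.

The uniform distribution is stationary, and the canonical paths method [JS89] gives rapid mixing, with or without parallel edges.

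**Definition 1 (Walk problem).** *Given $G$, a matching $m$ and an integer $t$ in unary, output a matching whose distribution is within variation distance $1/4$ of the state of $\mathcal M$ after $t$ steps from $m$.*

An algorithm that finds the end point of the walk for four fifths of all edge sequences solves this problem. Our lower bounds therefore cover such algorithms too.

An *Ising model* is given by a positive semidefinite matrix $J$ and a vector $h$. It is the distribution
$$\pi(\sigma)=Z^{-1}\exp\left(\tfrac12\sigma^TJ\sigma+h^T\sigma\right),\qquad \sigma\in\{-1,1\}^n .$$
We always take $\|h\|_\infty\le1$. The *Glauber dynamics* resamples a random coordinate conditionally on the others. The following known results place our theorem, but are not used in its proof.

**Theorem 1.** *The Glauber dynamics mixes in $O(\delta^{-1}n\log n)$ steps if $J\preceq(1-\delta)I$ [EKZ22, AJK+22], and in $O(n^{3/2}\log n)$ steps if $J\preceq I$ [CCYZ25]. For constant $\delta>0$, there is an RNC generator when $J\preceq(1-\delta)I$ [CLYZ25], and no polynomial-time generator for all $J\preceq(1+\delta)I$ unless NP = RP [GKK24].*

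The class CC consists of the problems reducible in logarithmic space to the evaluation of comparator circuits. It lies between NL and P, stable marriage is complete for it, and it is conjectured not to be contained in NC [MS92, CFL14]. By *quasi-RNC* we mean randomized polylogarithmic time with $2^{(\log n)^{O(1)}}$ processors. It includes all computations in polylogarithmic space. Randomized decision algorithms may have bounded two-sided error.

## 3 CC-hardness on simple graphs

We reduce from *greedy matching*. The input is a graph $H$ with ordered edges $e_0,\dots,e_{T-1}$ and a vertex $u^*$. We scan the edges, keep each one whose ends are still uncovered, and ask whether $u^*$ stays uncovered. This problem is CC-complete [MS92, CFL14].

Equivalently, start with $s_u=1$ for all $u$, and let each edge $e_k=uv$ in turn perform
$$(s_u,s_v)\leftarrow(s_u-s,\ s_v-s),\qquad s=\min(s_u,s_v). \tag{1}$$
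The answer is the final value of $s_{u^*}$. Rule (1) returns the positive and negative parts of $s_u-s_v$, so it does not increase $\ell_1$ distances between real vectors. We append an empty edge $e_T$, which does nothing.

Let $p$ be an integer at least $T+1$, at least the number of vertices of $H$, and larger than a suitable absolute constant. All implied constants in this section are absolute. Put
$$\varepsilon=p^{-3},\quad R=p^4,\quad\theta=p^{-7},\quad\Gamma=p^{25},\quad\Lambda=p^{30},\quad\eta=\Lambda^{-2}.$$

The graph $G$ is made of *classes*. A class $a$ is an independent set with an *initial level* $x_a(0)$ and a *rate* $r_a$. It has $\Lambda^5x_a(0)$ free vertices and $\Lambda^9r_a$ further vertices, each matched to a pendant vertex of its own. This defines the initial matching. To *join* two classes is to put all edges between them.

| Class | Initial level | Rate |
|---|---|---|
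| store $S_u$, for each vertex $u$ of $H$ | $1$ | $R$ |
| partner $W_{u,k}$, $0\le k\le T$ | $0$ | $R+2$ if $u\in e_k$, otherwise $R$ |
| clock $B_k$, $1\le k\le T+1$ | $\Gamma k$ | $0$ |
| clock $A_k$, $1\le k\le T+1$ | $0$ | $\Gamma$ |

We join $B_k$ to $A_k$. We join $W_{u,k}$ to $S_u$, $B_k$ and $A_{k+1}$, where $B_0$ is empty. If $e_k=uv$, we also join $W_{u,k}$ to $W_{v,k}$.

Informally, a class gains free vertices at its rate, and free vertices of joined classes quickly cancel. The class $B_k$ is abundant before time $k$ and $A_k$ after it, so the clocks absorb $W_{u,k}$ except during $[k,k+1]$. In that interval $W_{u,k}$ cancels the supply of $S_u$. The two partners of $e_k$ have a surplus, which drains both their stores until one is empty. From then on the surpluses cancel each other. This is rule (1).

Run $\mathcal M$ in continuous time, choosing each edge at the times of an independent Poisson process of rate $\Lambda^{-4}$. The *level* $x_a(t)$ is $\Lambda^{-5}$ times the number of free vertices of $a$. For joined classes $a\sim b$, define the *flow* $F_{ab}(t)=\Lambda\int_0^t x_ax_b$.

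**Lemma 1.** *With probability $1-O(p^{-2})$, for all classes $a$ and all $t\le T+1$,*
$$x_a(t)=x_a(0)+r_at-\sum_{b\sim a}F_{ab}(t)+E_a(t),\qquad |E_a(t)|\le\eta. \tag{2}$$

*Proof.* Removals contribute $r_a+\Lambda^{-4}(x_a(0)-x_a)$ to the drift of $x_a$. Insertions between $a$ and $b$ contribute $-\Lambda x_ax_b$. Insertions of pendant edges contribute between $-\Lambda^{-4}x_a$ and $0$.

Subtracting $x_a(0)$ and the integrated drift from $x_a$ leaves a martingale with jumps $\pm\Lambda^{-5}$. The number of jumps is at most $\Lambda^5x_a(0)$ plus twice the number of removals that meet $a$. Its expectation is $O(p^{26}\Lambda^5)$, so the martingale has variance $O(p^{26}\Lambda^{-5})$. By Doob's inequality, its absolute value ever exceeds $\eta/2$ with probability $O(p^{-4})$. There are $O(p^2)$ classes.

Outside these events all levels are $O(p^{26})$. The drift terms containing $\Lambda^{-4}$ then integrate to $O(p^{27}\Lambda^{-4})\le\eta/2$. □

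From now on we assume (2), and the argument is deterministic. Notice that the outflow of a class is divided among its neighbours in proportion to their levels.

**Lemma 2.** *If some neighbour of $a$ has level at least $y>0$ throughout $[t',t]$, then*
$$x_a(t)\le \frac{r_a}{\Lambda y}+x_a(t')e^{-\Lambda y(t-t')}+2\eta .$$

*Proof.* The function $X=x_a-E_a$ is absolutely continuous and satisfies $X'\le r_a-\Lambda y(X-\eta)$ almost everywhere on $[t',t]$. Integrate this inequality. □

Let $I_k=[k+\theta,\,k+1-\theta]$.

**Lemma 3.** *For every vertex $u$ of $H$:*

(a) *The flow between $S_u$ and $W_{u,k}$ at times outside $[k-\theta,k+1+\theta]$, summed over $k$, is $O(\varepsilon)$.*

(b) *The level of $W_{u,k}$ is $O(\varepsilon)$ up to time $k+\theta$.*

(c) *On $I_k$ we have $x_{B_k}+x_{A_{k+1}}\le1$, and $\Lambda\int_{I_k}(x_{B_k}+x_{A_{k+1}})=O(\log p)$.*

*Proof.* By (2), each store or partner has level and total outflow $O(p^5)$. Subtracting the equations of $B_k$ and $A_k$ gives
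$$x_{B_k}(t)-x_{A_k}(t)=\Gamma(k-t)+O(p^6).$$
As $\Gamma\theta=p^{18}$, it follows that $x_{B_k}\ge\Gamma(k-t)/2$ for $t\le k-\theta/2$, and $x_{A_k}\ge\Gamma(t-k)/2$ for $t\ge k+\theta/2$.

At the times in (a), $W_{u,k}$ has a clock neighbour of level at least $p^{18}/2$. So only a fraction $O(p^{-13})$ of its outflow goes to $S_u$. The sum over $k$ is $O(p^{-7})$.

Up to time $k-\theta$, (b) follows from Lemma 2 with the neighbour $B_k$. In a further time $2\theta$ the level grows by at most $2\theta(R+2)+2\eta=O(\varepsilon)$. This also covers $k=0$.

For $t\in I_k$, Lemma 2 on $[0,t]$ gives $x_{A_{k+1}}(t)\le 2/(\Lambda(k+1-t))+2\eta$. On $[k+\theta/2,t]$ it gives $x_{B_k}(t)\le3\eta$. These bounds imply (c). □

**Lemma 4.** *Suppose the stores have levels $s_u\le3/2$ at time $k+\theta$. If $u\notin e_k$, the level of $S_u$ is $s_u+O(\varepsilon\log p)$ throughout $I_k$. If $k<T$, the levels at time $k+1+\theta$ are given by rule (1) for $e_k$, with error $O(\varepsilon\log p)$ in each coordinate.*

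*Proof.* Write $S_u(t)$ and $W_u(t)$ for the levels of $S_u$ and $W_{u,k}$, and put $t_0=k+\theta$. Let $L_u(t)$ be the flow from $W_{u,k}$ to the clocks since $t_0$. If $e_k=uv$, let $z(t)$ be $2(t-t_0)$ minus the flow between $W_{u,k}$ and $W_{v,k}$ since $t_0$. Put $z_u=z$ for $u\in e_k$ and $z_u=0$ otherwise. By (2) and Lemma 3(a,b), on $I_k$ we have
$$S_u-W_u=s_u-z_u+L_u+O(\varepsilon). \tag{3}$$
We argue up to the first time in $I_k$, if any, at which some $S_u$ or $W_u$ exceeds $2$. Up to and including that time they are all at most $3$.

*Step 1: $S_u-W_u\ge-O(\varepsilon)$.* This follows from (3) if $u\notin e_k$, and is trivial when $W_u\le\varepsilon$. Otherwise let $e_k=uv$, and let $[t',t]\subseteq I_k$ be the longest interval ending at the present time $t$ on which $W_u>\varepsilon$. Then $W_u(t')=O(\varepsilon)$, so the claim holds at $t'$.

During this interval the outflow of $W_{v,k}$ is at least $R(t-t')-4$. Its neighbours other than $W_{u,k}$ have total level at most $4$, so a fraction at least $\varepsilon/5$ goes to $W_{u,k}$. Since $\varepsilon R=p\ge10$,
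$$z(t)-z(t')\le2(t-t')-\tfrac{\varepsilon}{5}\big(R(t-t')-4\big)\le\varepsilon .$$
As $L_u$ is nondecreasing, (3) at times $t'$ and $t$ proves the claim.

*Step 2: $W_u=O(\varepsilon)$.* By Step 1 there is a constant $C$ such that $W_u>C\varepsilon$ implies $S_u\ge\varepsilon$. A maximal interval on which $W_u>C\varepsilon$ begins with $W_u=O(\varepsilon)$, and Lemma 2 keeps it so. Lemma 3(c) now gives $L_u=O(\varepsilon\log p)$. Hence
$$S_u=s_u-z_u+O(\varepsilon\log p). \tag{4}$$

*Step 3: if $e_k=uv$ and $s=\min(s_u,s_v)$, then $z(t)=\min\{s,2(t-t_0)\}+O(\varepsilon\log p)$.* The upper bound follows from the definition of $z$, from (4), and from $S_u,S_v\ge0$.

For the lower bound, (4) gives a constant $C'$ such that both stores have level at least $\varepsilon$ whenever $z\le s-C'\varepsilon\log p$. If this inequality fails at $t$ we are done. Otherwise take the longest interval $[t',t]\subseteq I_k$ on which it holds. By Lemma 2, at time $\tau$ in this interval both partners have level $O(p^{-23}+\varepsilon e^{-\Lambda\varepsilon(\tau-t')})$. The flow between them is thus $O(\Lambda p^{-46}+\varepsilon)=O(\varepsilon)$, and
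$$z(t)\ge z(t')+2(t-t')-O(\varepsilon).$$
Since $z$ is continuous, either $t'=t_0$ and $z(t')=0$, or $z(t')=s-C'\varepsilon\log p$. Both cases give the lower bound.

These estimates keep every $S_u$ and $W_u$ below $2$, so they hold on all of $I_k$. Since $2(1-2\theta)>3/2$, rule (1) has been carried out by the end of $I_k$.

During the next $2\theta$ units of time, a store receives $2\varepsilon$. Apart from the flow in Lemma 3(a), it loses at most what $W_{u,k}$ and $W_{u,k+1}$ hold at the start or receive meanwhile. This is $O(\varepsilon)$. □

**Theorem 2.** *From an instance of greedy matching one can compute in logarithmic space a simple graph $G$, a matching $m$, an integer $t<\mu$ and an NC test on matchings, such that the test gives the correct answer with probability $1-o(1)$ on the state of $\mathcal M$ after $t$ steps from $m$. Hence the walk problem on simple graphs is not in RNC unless $\mathrm{CC}\subseteq\mathrm{RNC}$.*

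*Proof.* The graph above has polynomial size and is constructible in logarithmic space. At time $\theta$ all stores have level $1+O(\varepsilon)$, by the last paragraph of the previous proof.

Apply Lemma 4 for $k=0,\dots,T$. Rule (1) does not increase $\ell_1$ errors, so the total error is always $O(p^2\varepsilon\log p)=o(1)$. In particular the hypothesis $s_u\le3/2$ persists. Throughout $I_T$, the level of $S_{u^*}$ exceeds $1/2$ exactly when $u^*$ stays uncovered. This is our test.

Take $t=\lfloor(T+\frac12)\mu\Lambda^{-4}\rfloor$. The time of the $t$-th choice of an edge has mean $T+\frac12-o(1)$ and variance at most $p\Lambda^4/\mu=o(1)$. It therefore lies in $I_T$ with probability $1-o(1)$. The matching at that time is distributed as the state of $\mathcal M$ after $t$ steps. A solution of the walk problem thus gives the right answer with probability $3/4-o(1)$. □

## 4 P-hardness on multigraphs

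Rule (1) cannot duplicate a value. Parallel edges let us do so, by guiding a single free vertex through the graph. We reduce from the circuit value problem in the following P-complete form: $g_1$ is the constant $1$, each later gate is the NAND of two earlier ones, and the last gate is the output.

We first build a simple graph whose edges have *ranks* from $1$ to $5$, with a matching that leaves one vertex free, the *hole*. If the hole $w$ is adjacent to $u$, and $uv$ is in the matching, a *slide* replaces $uv$ by $wu$ and makes $v$ the hole. The slide is *rising* if the new edge has larger rank than the old one, and *falling* if it has smaller rank.

An *entry* is a vertex $y$ initially matched to a vertex $y'$ of its own by an edge of rank $4$. An *arrow* from a vertex $s$ to the entry $y$ is an edge $sy'$ of rank $5$. A *door* has two entries $x,c$, four more vertices $a,v,b,z$, and the edges
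$$xa,\ av,\ vb,\ bz,\ cv\quad\text{of ranks}\quad 2,\ 1,\ 2,\ 1,\ 3 .$$
The edges $av$ and $bz$ are initially in the matching.

Each gate has a list of doors, one for each wire leaving it and one spare. There are also a start vertex, which is the initial hole, and a final entry. Let $\mathrm{set}(i)$ be the entry $x$ of the first door of $g_i$. For $i\ge2$, let $\mathrm{begin}(i)$ be the entry $c$ of the door on the first input wire of $g_i$. Past the last gate, let it be the final entry. The arrows are the following.

1. From the start vertex to $\mathrm{set}(1)$.
2. From the vertex $z$ of each door of $g_i$ to the entry $x$ of its next door, or to $\mathrm{begin}(i+1)$ after its last door.
3. If the input wires of $g_i$ have doors $D$ and $D'$: from $a(D)$ and $a(D')$ to $\mathrm{set}(i)$, from $b(D)$ to $c(D')$, and from $b(D')$ to $\mathrm{begin}(i+1)$.

Let $\nu$ be the number of vertices.

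**Lemma 5.** *There is a sequence of at most $\nu$ rising slides from the initial matching such that, at each matching along it, every other available slide is falling. At the last matching all slides are falling. In the spare door of the output gate, the last matching contains both $xa$ and $vb$ if the output is $1$, and neither if it is $0$.*

*Proof.* Call a door *set* once the hole has crossed it from $x$ to $z$. The table lists every slide inside a door by the vertex that the hole takes, with the new and old ranks.

| Hole | Falling slides | Rising slide | Next hole |
|---|---|---|---|
| $x$ | $x'$ (4, 5) | $a$ (2, 1) | $v$ |
| $v$ | $a$ (1, 2); $c$ (3, 4) | $b$ (2, 1) | $z$ |
| $z$ | $b$ (1, 2) | arrow (5, 4) | its target |
| $c$, door not set | $c'$ (4, 5) | $v$ (3, 1) | $a$ |
| $c$, door set | $c'$ (4, 5) | $v$ (3, 2) | $b$ |
| $a$, door not set | $v$ (1, 3); $x$ (2, 4) | arrow (5, 4) | its target |
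| $b$, door set | $v$ (2, 3); $z$ (1, 5) | arrow (5, 4) | its target |

The start vertex has only its arrow, and the final entry has only one falling slide.

The table is valid provided that no entry is reached twice and no door is entered at $x$ after being entered at $c$. Both hold by induction, because the arrows treat the gates in order, first reading the inputs of a gate and then possibly setting its doors. The hole sets all doors of $g_i$ if it finds an input door not set, and none otherwise. So the doors of $g_i$ are set exactly when $g_i=1$. No vertex is the hole twice. □

**Theorem 3.** *From a circuit one can compute in logarithmic space a multigraph, a matching $m$, an integer $t$ in unary and an NC test, such that the test gives the output of the circuit with probability $1-o(1)$ on the state of $\mathcal M$ after $t$ steps from $m$. Hence the walk problem on multigraphs is not in RNC unless $\mathrm P\subseteq\mathrm{RNC}$.*

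*Proof.* Replace each edge of rank $j$ by $K^j$ parallel copies, where $K=\nu^6$. Take $t=\mu\nu^3$. We identify matchings that differ only in the choice of copies.

Starting from a matching of Lemma 5, let a *round* last until the matching has changed twice. The first change removes a uniformly random edge $uv$ of the matching, leaving three free vertices. By Lemma 5, the edge of largest rank among these vertices is unique. It is the edge of the rising slide if that slide displaces $uv$, and it is $uv$ otherwise. Call the round *regular* if the second change inserts a copy of this edge.

If this edge has rank $j$, the round is irregular with probability at most $(2K^{j-1}+\nu)/K^j\le(\nu+2)/K$. The expected number of removals in $t$ steps is at most $t\nu/\mu=\nu^4$. So an irregular round occurs by time $t$ with probability $O(1/\nu)$.

Given the past, a round has expected length at most $2\mu$. Until the sequence of Lemma 5 is complete, each round removes the edge needed for the next slide with probability at least $1/\nu$. The expected time until the sequence is complete or a round is irregular is thus at most $2\mu\nu^2$.

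By Markov's inequality, with probability $1-O(1/\nu)$ the state at time $t$ is the last matching of Lemma 5, with at most one edge missing. We test whether it contains a copy of $xa$ or $vb$ in the spare door of the output gate. □

## 5 Hardness of generation

We now encode a circuit in a stationary distribution. Consider a circuit as in Section 4, with $T\ge2$ gates.

We first evaluate it reversibly. The machine has a memory $x$ of $2^\kappa$ bits, where $\kappa=\lceil\log_2T\rceil$, and a register $R\in\{0,1\}^3$. Both start at zero. An *instruction* names an address $j\in\{0,1\}^\kappa$ and applies a permutation to the pair $(x_j,R)$.

For $g_1$ we flip its cell. For a NAND gate we add its inputs modulo two to $R_1$ and $R_2$, add $\mathrm{NAND}(R_1,R_2)$ to its cell, and add the inputs again to clear $R_1$ and $R_2$. After the last gate we add the output to $R_3$, and repeat the earlier instructions in reverse order. This takes $O(T)$ instructions. It ends with zero memory, and with zero register exactly when the output is $0$.

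Let $q=T^{O(1)}$ be a prime, to be fixed later, and let $\mathbb F$ be the field with $q$ elements. A *seed* is an element $\omega=(r,s)$ of $\Omega=\mathbb F^\kappa\times\mathbb F^\kappa$. A *symbol* is an element of $\mathbb F^2\times\{0,1\}^3$, and a *word* is an element of $\mathbb F^4\times\{0,1\}^3$.

**Lemma 6.** *There is $L=O(T\log T)$, independent of $q$, with the following property. For each $\ell=1,\dots,L$, one can compute in space $O(\log^2T)$ a partition of $\Omega$ into planes of $q^2$ seeds, and maps $\mathrm{in}_{\ell,\omega}$, $\mathrm{out}_{\ell,\omega}$ from words to symbols, such that:*

(a) *There exist words $g_{\ell,B}$ and symbols $\alpha_{\ell,\omega}$ with $\mathrm{in}_{\ell,\omega}(g_{\ell,B})=\alpha_{\ell-1,\omega}$ and $\mathrm{out}_{\ell,\omega}(g_{\ell,B})=\alpha_{\ell,\omega}$ whenever $\omega$ lies in the plane $B$ of partition $\ell$. For every $\omega$ we have $\alpha_{0,\omega}=0$, and $\alpha_{L,\omega}=0$ exactly when the output is $0$.*

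(b) *Fix $\ell$, a plane $B$, a word $g$, and one of the two families of maps. Each word $g'\ne g$ has the same image as $g$ for at most $q$ seeds of $B$. At most $q^3$ such words do so for any seed of $B$.*

*Proof.* For $\beta\in\{0,1\}^{\kappa-k}$ put
$$X_\beta=\sum_{u\in\{0,1\}^k}x_{u\beta}\,r_1^{u_1}\cdots r_k^{u_k},$$
so that $X_\beta=X_{0\beta}+r_kX_{1\beta}$ for $k\ge1$. Fix an address $j$, write $\beta_k=j_{k+1}\cdots j_\kappa$, and define
$$Q_k=X_{\beta_k},\qquad P_\kappa=0,\qquad P_{k-1}=P_k+s_kX_{(1-j_k)\beta_k}.$$
The *fingerprint of height $k$* of the machine state, at the seed $\omega$, is the symbol $(P_k,Q_k,R)$.

At height $\kappa$ it does not depend on $j$. At height $0$ we have $Q_0=x_j$, and $P_0$ does not involve $x_j$. So an instruction with address $j$ acts on fingerprints of height $0$ by a known permutation of the symbols. We let this permutation fix the symbols whose second coordinate is not $0$ or $1$.

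To pass between heights $k$ and $k-1$, use the planes on which only $r_k$ and $s_k$ vary. On such a plane $P_k=a_0+r_ka_1$ and $Q_k=b_0+r_kb_1$, with constant coefficients. The word $g=(a_0,a_1,b_0,b_1,R)$ gives the fingerprints of heights $k$ and $k-1$ through the maps
$$\mathrm{up}_\omega(g)=(a_0+r_ka_1,\ b_0+r_kb_1,\ R),$$
$$\mathrm{down}_\omega(g)=(a_0+r_ka_1+s_kb_{1-j_k},\ b_{j_k},\ R).$$

Each instruction uses $2\kappa$ consecutive values of $\ell$. For $k=\kappa,\dots,1$ we take $(\mathrm{in},\mathrm{out})=(\mathrm{up},\mathrm{down})$, composing the last map out with the permutation of the instruction. Then for $k=1,\dots,\kappa$ we take $(\mathrm{in},\mathrm{out})=(\mathrm{down},\mathrm{up})$. These maps depend only on the program. The words and fingerprints of its execution satisfy (a).

Two distinct words agree under up for at most one value of $r_k$, and for each value there are $q^2-1$ words $g'\ne g$ that agree with $g$. To agree under down, they must share $R$ and $b_{j_k}$, which leaves fewer than $q^3$ choices of $g'$. For each of these, a nonzero affine function of $(r_k,s_k)$ must vanish, which happens for at most $q$ seeds. Composing with a permutation changes no agreement. This proves (b). □

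Let $M=Lq^{2\kappa-2}$ be the number of pairs $(\ell,B)$. Consider real vectors $v=(y,w)$ with a coordinate $y(\ell,B,g)$ for each such pair and each word, and a coordinate $w(\ell,\omega,\alpha)$ for $0\le\ell\le L$, each seed and each symbol. Their dimension is $d=T^{O(\log T)}$. Define a matrix $C$ and a vector $c$, with entries in $\{0,\pm1\}$, by
$$(Cv)(\ell,B,g)=y(\ell,B,g)-\sum_{\omega\in B}\Big[w\big(\ell-1,\omega,\mathrm{in}_{\ell,\omega}(g)\big)-w\big(\ell,\omega,\mathrm{out}_{\ell,\omega}(g)\big)\Big],$$
$$c^Tv=\sum_{\omega\in\Omega}\big[w(0,\omega,0)-w(L,\omega,0)\big].$$

**Lemma 7.** *If the output is $0$, then $c^Tv\le M^{3/4}\|v\|_4+M^{1/2}\|Cv\|_2$ for every $v$. If the output is $1$, there is an integer vector $v$ with*
$$Cv=0,\qquad c^Tv=Mq^2/L,\qquad\|v\|_\infty\le q,\qquad\|v\|_4^4\le3Mq^7 .$$

*Proof.* If the output is $0$, sum $y-Cv$ over the $M$ coordinates $(\ell,B,g_{\ell,B})$. By Lemma 6(a), the sum telescopes to $c^Tv$. Apply Hölder's inequality.

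If the output is $1$, let $w(\ell,\omega,\alpha)$ be $1$ for $\alpha=\alpha_{\ell,\omega}$ and $0$ otherwise. Choose $y$ so that $Cv=0$. Then $c^Tv=|\Omega|=Mq^2/L$.

The value $y(\ell,B,g)$ is the number of seeds of $B$ on which $g$ agrees with $g_{\ell,B}$ under in, minus the corresponding number under out. It is $0$ for $g=g_{\ell,B}$. By Lemma 6(b), it is otherwise at most $q$ in absolute value, and is nonzero for at most $2q^3$ words per pair $(\ell,B)$. So $\|y\|_4^4\le2Mq^7$. Finally, $\|w\|_4^4=(L+1)|\Omega|\le Mq^7$. □

The fourth power is what an Ising model supplies at its threshold. There the quadratic part of the entropy of a block of spins is cancelled by the interaction, and the quartic part remains.

**Theorem 4.** *Fix $\gamma>0$. From a circuit with $T$ gates one can compute in space $O(\log^2T)$ an Ising model on $n=T^{O(\log T)}$ spins, with rational entries of $O(\log n)$ bits, $\|h\|_\infty\le1$ and $0\preceq J\preceq(1-n^{-\gamma})I$, together with a number $U\ge n^{1-\gamma}$ and an NC test for a set $Y$ of configurations, such that:*

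(a) *if the output is $0$, then $Z\le2^ne^{3U}$ and $Y$ is empty;*

(b) *if the output is $1$, then $Z\ge2^ne^{6U}$ and $\pi(Y)\ge1-e^{-3U}$.*

*Proof.* Choose the prime $q$ between $(8L)^4$ and $2(8L)^4$. Fix an integer $k\ge\max(2,1/\gamma)$ and put
$$\rho=\frac1{2d},\qquad\delta=\rho^5,\qquad N=2q^2\rho^{-1}\delta^{-k},\qquad n=dN,\qquad U=N\rho^4M .$$
Then $\delta\ge n^{-\gamma}$ and $U\ge\delta n\ge n^{1-\gamma}$. Also $d\ln(N+1)\le d\sqrt N\le\delta n\le U$.

There are $d$ blocks of $N$ spins. The entry of $J$ for a spin of block $i$ and a spin of block $j$ is $A_{ij}/N$, where
$$A=(1-\delta)I-2\rho^2C^TC .$$
Each spin of block $i$ has field $\rho^3c_i$. The matrix $C$ has at most $d^2$ entries, so $2\rho^2\|C\|^2\le1/2$. The nonzero eigenvalues of $J$ are those of $A$, and therefore $0\preceq J\preceq(1-\delta)I$. All indices and entries have $O(\log^2T)$ bits and are computable in that space.

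Let $\xi\in[-1,1]^d$ be the vector of block means. It takes $(N+1)^d$ values. By the standard entropy bounds for binomial coefficients, the fraction of configurations of one block with an attainable mean $a$ lies between $e^{-N(a^2/2+\psi(a))}/(N+1)$ and $e^{-N(a^2/2+\psi(a))}$, where
$$\psi(a)=\sum_{i\ge2}\frac{a^{2i}}{2i(2i-1)},\qquad \frac{a^4}{12}\le\psi(a)\le\Big(\ln2-\frac12\Big)a^4\le\frac{a^4}5 .$$
So the configurations with block means $\xi$ contribute between $(N+1)^{-d}e^{-NF(\xi)}$ and $e^{-NF(\xi)}$ to $Z/2^n$, where
$$F(\xi)=\sum_i\psi(\xi_i)+\frac\delta2\|\xi\|_2^2+\rho^2\|C\xi\|_2^2-\rho^3c^T\xi .$$
This is at least
$$f(\xi)=\frac1{12}\|\xi\|_4^4+\rho^2\|C\xi\|_2^2-\rho^3c^T\xi .$$
Let $Y$ be the set of configurations with $f(\xi)<-2\rho^4M$. The configurations outside $Y$ contribute at most $(N+1)^de^{2U}\le e^{3U}$ to $Z/2^n$.

Suppose the output is $0$. Write $\|\xi\|_4=\rho M^{1/4}a$ and $\|C\xi\|_2=\rho M^{1/2}b$. By Lemma 7,
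$$f(\xi)\ge\rho^4M\left(\frac{a^4}{12}-a+b^2-b\right)\ge-2\rho^4M .$$
So $Y$ is empty, and (a) follows.

Suppose the output is $1$. Take $\xi=(8L\rho/q^2)\,v$, with $v$ from Lemma 7. Its coordinates lie in $[-1,1]$, and $N$ and all $N\xi_i$ are even integers, so $\xi$ is attainable. We have
$$F(\xi)\le\frac{3(8L)^4}{5q}\rho^4M+\frac{\delta d}2-8\rho^4M\le-7\rho^4M .$$
Therefore $Z/2^n\ge(N+1)^{-d}e^{7U}\ge e^{6U}$, and the complement of $Y$ has probability at most $e^{-3U}$. □

**Corollary 1.** *Fix $\gamma>0$ and assume $\mathrm P\not\subseteq$ quasi-RNC. For Ising models with $\|h\|_\infty\le1$ and $0\preceq J\preceq(1-n^{-\gamma})I$, no quasi-RNC algorithm generates $\pi$ within variation distance $1/2$, or approximates $Z$ within a factor $\exp(n^{1-\gamma})$.*

*Proof.* A generator would hit $Y$ with probability at least $1/2-o(1)$ in case (b), and never in case (a). An approximation of $Z$ would separate the two cases directly. Since $\log n=O(\log^2T)$, either gives a quasi-RNC algorithm for the circuit value problem. □

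In a *genetic system*, as in [DSS96], an element of the next generation is obtained by mating two independent elements of the present one.

**Corollary 2.** *Under the same assumption, no genetic system whose initial distribution and mating rule are computable in RNC comes within variation distance $1/2$ of $\pi$ in polylogarithmically many generations on all these models.*

*Proof.* An element of generation $t$ can be sampled by evaluating a complete binary tree with $2^t$ independent ancestors. For polylogarithmic $t$, this is a quasi-RNC generator. □

## 6 Conclusions and Open Problems

The obstacle found in [Ten95, DSS96] for prescribed moves persists for $\mathcal M$ when the moves are random: as CC-hardness on simple graphs, and as P-hardness on multigraphs. For Ising models near the threshold, hardness extends to the stationary distribution, under quasi-polynomial reductions.

We have not shown that the walk problem is P-hard on simple graphs, nor that it is hard when the walk starts from the empty matching. It would be interesting to make the reduction of Theorem 4 polynomial in size, or to remove its external field. Our results do not decide Teng's conjecture that perfect matchings have no RNC generator.
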